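# ABC with Mostly Misspecified Summaries: Oracle Posteriors and Sharp Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a simulator cannot reproduce the observed summaries, approximate Bayesian computation (ABC) concentrates on a pseudo-true value that depends on the chosen distance. We show that an explicit non-convex discrepancy lets accept/reject ABC recover the true parameter when an unknown subset of the summaries is correctly modelled. We consider smooth models with $p$ parameters and continuously distributed summaries that concentrate at rate $v_n$ with rapidly decaying tails. If the true value matches more summaries than any other, then under a rank condition, a local limit condition and a suitable polynomial acceptance rate, the ABC posterior merges in total variation with the exact posterior given the correct summaries. For summaries in general position, $p+1$ correct ones suffice for almost every value of the rest, at the acceptance rate used in correctly specified models. In the same general position setting we prove two further results. If every summary carries a random error of unknown scale, the misspecification term in the concentration rate is the $(p+1)$-th smallest scale, and no estimator improves on it. If $r>p$ correct summaries are hidden among $v_n^{\beta}$ unrelated wrong ones, ABC identifies them exactly when $\beta<1-p/r$, while in a Gaussian linear model no method can do so when $\beta>1-p/r$.

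## 1 Introduction

Approximate Bayesian computation is used for models that can be simulated but whose likelihood cannot be evaluated. The data $\mathbf y$ are reduced to summaries $\eta(\mathbf y)\in\mathbb R^k$. A parameter $\theta\in\mathbb R^p$ drawn from the prior is retained when it generates pseudo-data $\mathbf z$ with $\eta(\mathbf z)$ near $\eta(\mathbf y)$. For a correct model, the large sample behaviour of this method is described by Frazier et al. (2018) and Li and Fearnhead (2018).

Frazier, Robert and Rousseau (2020), hereafter FRR, studied the case of a wrong model. Write $b(\theta)$ and $b_0$ for the limits of the simulated and observed summaries. FRR showed that, for suitable tolerances, ABC concentrates on the minimiser $\theta^*$ of $d\{b(\theta),b_0\}$. This value changes with the metric $d$, the posterior has a non-Gaussian limit, and regression adjustment can move it elsewhere. They observed that discarding the offending summary would largely repair their running example. They also judged that such a choice would rarely be feasible, since the user does not know how the model fails.

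This paper gives conditions under which ABC makes that choice by itself. Simulators are often adequate for some features of the data and inadequate for others. Additive white noise, for instance, changes the variance of a time series but none of its other autocovariances. In such cases the parameter has a true value, namely the one that explains the correctly modelled features. Our goal is inference on that value.

We change only the way summaries are compared. For $u\in\mathbb R^k$, put $x_j=\min\{1,k|u_j|\}$, sort these numbers as $x_{(1)}\le\dots\le x_{(k)}$, and define

$$
D(u)=\sqrt{x_{(1)}}\;x_{(2)}\cdots x_{(k)}. \tag{1}
$$

**Algorithm 1 (Product ABC).**

1. Generate $N$ independent pairs $(\theta^i,\mathbf z^i)$ from the prior and the simulator.
2. Compute $D\{\eta(\mathbf z^i)-\eta(\mathbf y)\}$ for each pair.
3. Keep the fraction $\alpha$ of pairs with the smallest values.

The algorithm uses an ordinary reference table. It needs no derivatives, no covariance estimate and no search over subsets of summaries.

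**Example 1.** Five instruments each take $n$ readings, modelled as independent $\mathcal N(\theta,1)$ variables, and the summaries are the five means. The instruments in fact have biases $0,0,1,2,4$, so most of the summaries are wrong. Let the prior be uniform on a long interval around the true value $\theta_0$. The pseudo-true values for the $\ell_1$, Euclidean and maximum norms are $\theta_0+1$, $\theta_0+7/5$ and $\theta_0+2$. The exact posterior concentrates on $\theta_0+7/5$. In contrast, if $\alpha=n^{-a}$ with $a>1/2$, Theorem 1 shows that the posterior targeted by Algorithm 1 merges with

$$
\mathcal N\left(\frac{\eta_1(\mathbf y)+\eta_2(\mathbf y)}2,\ \frac1{2n}\right).
$$

This is the limit obtained by an oracle who knows which instruments are unbiased. $\square$

Several likelihood-free methods aim to discount incompatible summaries; see Kelly et al. (2025) for a review. Following Ratmann et al. (2009) and Wilkinson (2013), one approach attaches an error term to each summary (Frazier and Drovandi, 2021; Ward et al., 2022; Kelly et al., 2026). Another adapts the weights in a norm (Schälte et al., 2021; Wang and Nott, 2026). The closest ABC method is that of Weerasinghe et al. (2025), which starts from a block of summaries taken to be compatible. We know of no theorem showing that any of these methods recovers the true value, or the oracle posterior, when the correct summaries are unknown.

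Some of our ingredients come from other fields. Identification through the largest set of matching moments is due to Andrews (1999). It has a Bayesian version in Chib et al. (2018), and it is the plurality rule of Guo et al. (2018). These procedures require explicit moment functions. Without its square root, (1) resembles the truncated product of $p$-values of Zaykin et al. (2002). Ranking fits by how unlikely they are to arise by chance is an established idea in computer vision (Stewart, 1995; Moisan and Stival, 2004). Our contribution is the discrepancy (1) and the proof that, inside a plain rejection sampler, it yields an oracle posterior and attains two information-theoretic limits.

Section 2 derives the oracle limit. Section 3 lets every summary be wrong and obtains the optimal dependence on the sizes of the errors. Section 4 gives a rule that names the wrong summaries and determines how many can be tolerated. Section 5 discusses limitations. All proofs are in the appendix.

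## 2 ABC with Partly Misspecified Summaries

Let $P_0$ be the law of $\mathbf y$, $P_\theta$ the law of $\mathbf z$, and $\pi$ the prior density on $\Theta$. Write $\mathbb P$ for the joint law of $(\theta,\mathbf z)$, with $\mathbf y$ held fixed, and set $U=\eta(\mathbf z)-\eta(\mathbf y)$. The subvector of $u$ indexed by $S$ is $u_S$, and $|u|_{(s)}$ is the $s$-th smallest of the $|u_j|$. The norm $\|\cdot\|$ is the maximum norm. Limits are taken as $n\to\infty$, and $k$ is fixed until Section 4.2.

We study the target of Algorithm 1,

$$
\Pi_\alpha[\,\cdot\mid\eta(\mathbf y)]=\mathbb P[\,\cdot\mid D(U)\le\epsilon_\alpha],\qquad 
\epsilon_\alpha=\inf\{\epsilon:\mathbb P[D(U)\le\epsilon]\ge\alpha\},
$$

where $\alpha=\alpha_n$. We use the same symbol for its $\theta$-marginal. If $N\alpha\to\infty$, then for any fixed $\delta\in(0,1)$ the tolerance used by the algorithm lies between $\epsilon_{(1-\delta)\alpha}$ and $\epsilon_{(1+\delta)\alpha}$ with probability tending to one, by Chebyshev's inequality. Thus $1/\alpha$ measures the simulation cost.

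Two conditions on the simulator are used throughout.

**[A1]** The set $\Theta\subset\mathbb R^p$ is compact and convex, with $\theta_0$ in its interior. The map $b$ is $C^\infty$ on a neighbourhood of $\Theta$. The density $\pi$ is bounded, and is continuous and positive at $\theta_0$.

**[A2]** For some $v_n\to\infty$, the vector $Z=v_n\{\eta(\mathbf z)-b(\theta)\}$ has a density $f_{n,\theta}$ under $P_\theta$, and $\sup_{n,\theta,x}(1+\|x\|)^\kappa f_{n,\theta}(x)<\infty$ for every $\kappa>0$.

### 2.1 On the Notion of a True Value

For a given limit $b_0$, define

$$
S(\theta)=\{j:b_j(\theta)=b_{0,j}\},\qquad \nu(\theta)=|S(\theta)|-\operatorname{rank}\nabla b_{S(\theta)}(\theta).
$$

The set $S(\theta)$ lists the summaries that $\theta$ matches, and $\nu(\theta)$ counts the overidentifying restrictions that it satisfies. We call the summaries in $G=S(\theta_0)$ *correct* and the others *wrong*. Put $r=|G|$ and $J=\nabla b_G(\theta_0)$. Neither $G$ nor $r$ is known.

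**[A3]** The matrix $J$ has rank $p$, and $|S(\theta)|<r$ for every $\theta\in\Theta\setminus\{\theta_0\}$.

Some condition of this kind is needed. If another value matched $r$ summaries, it would explain the same $b_0$ with no more wrong summaries than $\theta_0$ does. The next condition concerns only the model and $\theta_0$, and it makes [A3] hold generically.

**[G]** (General position.) Any $p$ of the gradients $\nabla b_j(\theta_0)$ are linearly independent. For each $\theta\in\Theta\setminus\{\theta_0\}$, the gradients $\nabla b_j(\theta)$ of those summaries with $b_j(\theta)=b_j(\theta_0)$ are linearly independent.

For example, the decay curve $b_j(\theta)=\theta_1e^{-\theta_2t_j}$, with $\theta_1>0$ and distinct times $t_j$, satisfies [G] everywhere.

**Proposition 1.** *Assume [A1] and [G]. Let $G$ be any set of at least $p+1$ indices, and let $b_{0,G}=b_G(\theta_0)$. For Lebesgue-almost every value of the remaining coordinates of $b_0$, we have $S(\theta_0)=G$, and every $\theta\ne\theta_0$ has $\nu(\theta)=0$ and $|S(\theta)|\le p$. In particular, [A3] holds.*

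### 2.2 Limiting Form of the Posterior

We add a condition on the data and a local limit condition on the correct summaries.

**[A4]** $\eta(\mathbf y)\to b_0$ in $P_0$-probability, and $W_n=v_n\{\eta_G(\mathbf y)-b_G(\theta_0)\}=O_{P_0}(1)$.

**[A5]** The marginal density $g_{n,\theta}$ of $Z_G$ satisfies $g_{n,\theta_n}(x_n)\to\phi_V(x)$ whenever $\theta_n\to\theta_0$ and $x_n\to x$. Here $\phi_V$ is the $\mathcal N(0,V)$ density and $V$ is positive definite.

Conditions [A2] and [A5] are the conclusions of the classical local limit theorems for averages (Bhattacharya and Rao, 1976, Section 19), required here uniformly in $\theta$. Define

$$
\mathcal I=J^\intercal V^{-1}J,\qquad \hat\theta_n=\theta_0+v_n^{-1}\mathcal I^{-1}J^\intercal V^{-1}W_n,\qquad \Delta=\max_{\theta\in\Theta}\nu(\theta)-\nu(\theta_0)\ge0 .
$$

Let $\Pi[\,\cdot\mid\eta_G(\mathbf y)]$ be the exact posterior given the correct summaries.

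**Theorem 1.** *Assume [A1]–[A5], $\log(1/\alpha_n)=O(\log v_n)$ and $\alpha_n=o(v_n^{-p-2r^2\Delta})$. Then*

$$
\big\|\Pi_{\alpha}[\,\cdot\mid\eta(\mathbf y)]-\Pi[\,\cdot\mid\eta_G(\mathbf y)]\big\|_{TV}=o_{P_0}(1),
$$

*and both posteriors are within $o_{P_0}(1)$ of $\mathcal N(\hat\theta_n,v_n^{-2}\mathcal I^{-1})$ in total variation. If also $W_n\Rightarrow\mathcal N(0,V)$, then equal-tailed credible intervals for the coordinates of $\theta$ cover those of $\theta_0$ with asymptotically nominal probability.*

Proposition 1 gives $\Delta=0$, and hence the following consequence.

**Corollary 1.** *Assume [A1], [A2], [A4], [A5] and [G], with at least $p+1$ correct summaries and any fixed number of wrong ones. For almost every value of the limits of the wrong summaries, the conclusions of Theorem 1 hold whenever $\alpha_n=o(v_n^{-p})$ and $\log(1/\alpha_n)=O(\log v_n)$.*

**Remark 1.** The condition $\alpha_n=o(v_n^{-p})$ is the one under which ordinary ABC has its Gaussian limit in a correct model (Frazier et al., 2018). Not knowing $G$ therefore leaves both the limit and the order of the cost unchanged. Theorem 1 also covers a correct model: if $b$ is injective with full rank throughout $\Theta$, then [A3] holds and $\Delta=0$.

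**Remark 2.** A Euclidean distance with weights $w_j>0$ has $\theta^*=\theta_0$ only if $\sum_{j\notin G}w_j\{b_j(\theta_0)-b_{0,j}\}\nabla b_j(\theta_0)=0$. In the setting of Corollary 1 with at least one wrong summary, this fails for almost every $b_0$. The limit in Theorem 1, by contrast, does not depend on the units of the summaries.

**Remark 3.** The function $D$ is not a metric, since it vanishes as soon as one summary is matched. The theorem rests on a volume calculation. Near a point that matches $s$ summaries, the other factors in (1) are nearly constant. In the $s$ matched coordinates, the acceptance region has volume of order $\epsilon^{2s/(2s-1)}$. This exponent decreases strictly in $s$, so the largest matched set dominates. The square root in (1) makes the volume finite after rescaling, which forces all the correct summaries to be matched simultaneously.

**Remark 4.** The coverage statement requires the model to give the right covariance for the correct summaries. In the normal example of FRR, with a compact prior, Theorem 1 gives the limit $\mathcal N(\bar y,1/n)$. This is correctly centred, but its variance is that of the assumed model.

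## 3 ABC when Every Summary Is Misspecified

### 3.1 Posterior Concentration

An exact division into correct and wrong summaries is an idealisation, and results proved for a fixed $b_0$ can conceal poor behaviour under small errors (Leeb and Pötscher, 2005). We now give each summary an error of arbitrary size. We require only that the errors do not conspire.

**[A4′]** For deterministic sequences $\theta_{0,n}\to\theta_0$ and $\sigma_{j,n}\in[0,1]$,

$$
\eta_j(\mathbf y)=b_j(\theta_{0,n})+\sigma_{j,n}\xi_j+O_{P_0}(v_n^{-1}),\qquad j=1,\dots,k,
$$

where $\xi\in\mathbb R^k$ has a Lebesgue density that does not depend on $n$.

Here $P_0$ includes the randomness of $\xi$. Its coordinates may be dependent and need not be centred. The density and the scales are unknown, and scales may be zero. Let $\sigma_{(p+1),n}$ be the $(p+1)$-th smallest scale, and put

$$
\rho_n=\sigma_{(p+1),n}+\alpha_n^{1/p},\qquad 
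\hat\rho_n=\big(\text{median of }|U|_{(p+1)}\text{ under }\Pi_\alpha\big)+\alpha_n^{1/p}.
$$

**Theorem 2.** *Assume [A1], [A2], [G] and [A4′], with $k\ge p+1$, $\rho_n\to0$ and $\alpha_n\ge v_n^{-p}$. Then:*

*(i) $\displaystyle\sup_{M>0}M\,\Pi_\alpha\big[\|\theta-\theta_{0,n}\|>M\rho_n\mid\eta(\mathbf y)\big]=O_{P_0}(1)$;*

*(ii) both $\hat\rho_n/\rho_n$ and $\rho_n/\hat\rho_n$ are $O_{P_0}(1)$.*

With $\alpha_n=v_n^{-p}$, the rate is $\sigma_{(p+1),n}+v_n^{-1}$. The $k-p-1$ largest errors do not enter it, and no gap between small and large errors is needed.

**Remark 5.** Part (ii) says that the accepted residuals reveal the order of the error. For any $M_n\to\infty$, the ball of radius $M_n\hat\rho_n$ around the coordinatewise posterior median contains the true value with probability tending to one, and its radius is $O_{P_0}(M_n\rho_n)$. This uses the randomness of $\xi$. Against worst-case errors, confidence sets cannot adapt in this way (Armstrong and Kolesár, 2021). Andrews et al. (2026) obtain adaptive intervals under a different assumption, that the errors are rotation invariant.

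**Remark 6.** Acceptance regions are nested in $\alpha$. For $\alpha_n<v_n^{-p}$, the proof therefore gives (i) with $\rho_n=\sigma_{(p+1),n}+v_n^{-1}$ and right side $O_{P_0}\{1/(\alpha_nv_n^p)\}$. If $\alpha_nv_n^p\to0$ slowly, a single run satisfies Corollary 1 and loses only a slowly growing factor in (i).

**Example 1 (Continued).** Suppose the five biases are independent centred Gaussian variables with standard deviations $n^{-1/2},n^{-1/3},n^{-1/10},1,1$, in an unknown order. The Euclidean pseudo-true value stays at a distance of order one from $\theta_0$. With $\alpha=n^{-1/2}$, Product ABC concentrates at rate $n^{-1/3}$. $\square$

### 3.2 Optimality

The term $\sigma_{(p+1),n}$ cannot be improved for any list of scales, even without sampling or simulation noise.

**Proposition 2.** *Assume [A1] and [G], with $k\ge p+1$ and $0<\sigma_{(p+1),n}\to0$. Suppose we observe $Y_j=b_j(\theta)+\sigma_{\tau(j),n}\xi_j$, where $\xi\sim\mathcal N(0,I_k)$, the map $b$ and the list of scales are known, and the permutation $\tau$ is unknown. No estimator $T_n(Y)$ satisfies $\|T_n-\theta\|=o_P(\sigma_{(p+1),n})$ uniformly over $\tau$ and $\|\theta-\theta_0\|\le\sigma_{(p+1),n}$.*

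Taking the $p$ smallest scales to be zero shows why the extra summary matters. When their identity is unknown, $p$ exactly correct summaries do not remove the error caused by the others.

**Remark 7.** In a linear model, [A4′] is close to estimation with unknown heteroskedastic variances; see Chierichetti et al. (2014), Compton and Valiant (2024) and Compton and Schramm (2026). That literature treats explicit location or regression models with independent errors, and concerns the dependence on the number of observations. Theorem 2 keeps $k$ fixed and treats a nonlinear model that is accessible only through a reference table.

## 4 Detecting the Misspecified Summaries

### 4.1 A Selection Rule

The diagnostics of FRR indicate whether a model is misspecified. The output of Algorithm 1 also indicates which summaries are responsible. Define

$$
\hat G=\left\{j:\ \Pi_\alpha\left[k|U_j|\le\frac1{\log(1/\alpha)}\ \Big|\ \eta(\mathbf y)\right]>\frac12\right\}. \tag{2}
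$$

**Corollary 2.** *Under the conditions of Theorem 1, $P_0(\hat G=G)\to1$.*

On the event $\hat G=G$, any procedure applied to the selected summaries coincides with its oracle version. This includes Euclidean ABC, regression adjustment and neural posterior estimation. Each therefore inherits any limit in probability or in distribution that it has on the correct summaries.

### 4.2 Many Wrong Summaries

We now allow $k=k_n$ to grow. With enough wrong summaries, some will agree on a false parameter value by chance. The following conditions let us locate that point.

**[B1]** The set $G$ has fixed size $r>p$. Taken alone, the summaries in $G$ satisfy [A1], [A2] and [G], with $b_G$ independent of $n$, and $v_n\{\eta_G(\mathbf y)-b_G(\theta_0)\}=O_{P_0}(1)$.

**[B2]** All the functions $b_j$ are $L$-Lipschitz for a fixed $L$, and $\sup_{n,j,\theta}E_\theta|Z_j|^\kappa<\infty$ for every $\kappa>0$.

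**[B3]** For a fixed $B$ and every nonempty $S\subset G^c$, the conditional law of $\eta_S(\mathbf y)$ given $\eta_G(\mathbf y)$ has a density bounded by $B^{|S|}$.

Condition [B3] is what we mean by unrelated wrong summaries. It holds if each contains an additive bias, independent of everything else, with density at most $B$.

**Theorem 3.** *Assume [B1]–[B3]. Let $h_n=\alpha_n^{1/p}\to0$ satisfy, for some $\delta>0$,*

$$
h_n\ge v_n^{-1+\delta},\qquad k^rh_n^{r-p}\le h_n^{\delta}.
$$

*Then $P_0(\hat G=G)\to1$, and*

$$
\Pi_\alpha\left[\|\theta-\theta_0\|\ge\frac1{k\log^2(1/\alpha_n)}\ \Big|\ \eta(\mathbf y)\right]=o_{P_0}(1).
$$

*If $k=O(v_n^\beta)$ with $\beta<1-p/r$, the conditions hold for $h_n=v_n^{-1+\delta}$ with $\delta$ small enough.*

For fixed $k$, the acceptance rate may tend to zero arbitrarily slowly. Selection can thus be much cheaper than the final inference.

The exponent $1-p/r$ is sharp. Take $a_1,\dots,a_r\in\mathbb R^p$, any $p$ of which are linearly independent, and divide the summaries into $r$ blocks of equal size. Under the simulator, all summaries are independent, and those in block $i$ are $\mathcal N(a_i^\intercal\theta,v_n^{-2})$. In the data, one summary is chosen uniformly and independently from each block, and these follow the simulator at $\theta_0$. The others are independent $\mathcal N(0,1)$ variables. Given the choices, [B1]–[B3] hold at every interior $\theta_0$, for a uniform prior on a compact convex $\Theta$.

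**Proposition 3.** *In this model, let $r>p$ and $k^rv_n^{p-r}\to\infty$. No estimator based on $\eta(\mathbf y)$ is consistent at almost every $\theta_0$, even if it knows the simulator. No rule selects $G$ with probability tending to one at almost every $\theta_0$.*

**Example 1 (Continued).** Suppose two instruments are unbiased and the others have independent biases with uniformly bounded densities. For any $\gamma<1/4$ and a suitable $\alpha_n$, rule (2) finds the two among $n^\gamma$ instruments. For $\gamma>1/4$, no method can do so in general. $\square$

**Remark 8.** Cheng and Liao (2015) and Chang et al. (2021) select among a growing number of explicit moment conditions by penalisation. Theorem 3 needs neither explicit moments nor any summary known to be correct, and the proportion of correct summaries may tend to zero polynomially fast.

## 5 Discussion

The dependence of misspecified ABC on its distance can be put to use. When enough summaries are correct and the errors in the others do not conspire, the discrepancy (1) directs the sampler to the true parameter. The same discrepancy yields the oracle posterior, adapts to errors of unknown size, and reaches the exponent at which chance agreement among wrong summaries defeats every method.

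The results have limits. If a larger group of summaries is distorted so as to mimic another parameter value, the method will select that value. The exact coverage in Theorem 1 is pointwise in $b_0$; under drifting errors we obtain only the conservative sets of Remark 5. Condition [A2] excludes discrete summaries. Finally, the analysis is asymptotic and we report no numerical study. The volume constant in Lemma 1 grows quickly with $r$, which suggests selecting with (2) and then refitting when the reference table is of moderate size.

## References

Andrews, D. W. K. (1999). Consistent moment selection procedures for generalized method of moments estimation. *Econometrica*, 67.

Andrews, I., Barnhard, H. and Carlson, J. (2026). True and pseudo-true parameters. arXiv:2604.15563.

Armstrong, T. B. and Kolesár, M. (2021). Sensitivity analysis using approximate moment condition models. *Quantitative Economics*, 12.

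Bhattacharya, R. N. and Rao, R. R. (1976). *Normal Approximation and Asymptotic Expansions*. Wiley.

Chang, J., Shi, Z. and Zhang, J. (2021). Culling the herd of moments with penalized empirical likelihood. arXiv:2108.03382.

Cheng, X. and Liao, Z. (2015). Select the valid and relevant moments: an information-based LASSO for GMM with many moments. *Journal of Econometrics*, 186.

Chib, S., Shin, M. and Simoni, A. (2018). Bayesian estimation and comparison of moment condition models. *Journal of the American Statistical Association*, 113.

Chierichetti, F., Dasgupta, A., Kumar, R. and Lattanzi, S. (2014). Learning entangled single-sample Gaussians. *SODA*.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Compton, S. and Valiant, G. (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. *STOC*.

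Frazier, D. T. and Drovandi, C. (2021). Robust approximate Bayesian inference with synthetic likelihood. *Journal of Computational and Graphical Statistics*, 30.

Frazier, D. T., Martin, G. M., Robert, C. P. and Rousseau, J. (2018). Asymptotic properties of approximate Bayesian computation. *Biometrika*, 105.

Frazier, D. T., Robert, C. P. and Rousseau, J. (2020). Model misspecification in approximate Bayesian computation: consequences and diagnostics. *Journal of the Royal Statistical Society B*, 82. arXiv:1708.01974.

Guo, Z., Kang, H., Cai, T. T. and Small, D. S. (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. *Journal of the Royal Statistical Society B*, 80.

Kelly, R. P., Frazier, D. T., Warne, D. J. and Drovandi, C. (2026). Preconditioned robust neural posterior estimation for misspecified simulators. arXiv:2602.18004.

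Kelly, R. P., Warne, D. J., Frazier, D. T., Nott, D. J., Gutmann, M. U. and Drovandi, C. (2025). Simulation-based Bayesian inference under model misspecification. arXiv:2503.12315.

Leeb, H. and Pötscher, B. M. (2005). Model selection and inference: facts and fiction. *Econometric Theory*, 21.

Li, W. and Fearnhead, P. (2018). Convergence of regression-adjusted approximate Bayesian computation. *Biometrika*, 105.

Moisan, L. and Stival, B. (2004). A probabilistic criterion to detect rigid point matches between two images and estimate the fundamental matrix. *International Journal of Computer Vision*, 57.

Ratmann, O., Andrieu, C., Wiuf, C. and Richardson, S. (2009). Model criticism based on likelihood-free inference, with an application to protein network evolution. *PNAS*, 106.

Schälte, Y., Alamoudi, E. and Hasenauer, J. (2021). Robust adaptive distance functions for approximate Bayesian inference on outlier-corrupted data. bioRxiv.

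Stewart, C. V. (1995). MINPRAN: a new robust estimator for computer vision. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 17.

Wang, Y. and Nott, D. J. (2026). Learning the distance for ABC and localized neural posterior estimation. arXiv:2606.22981.

Ward, D., Cannon, P., Beaumont, M., Fasiolo, M. and Schmon, S. (2022). Robust neural posterior estimation and statistical model criticism. *NeurIPS*.

Weerasinghe, C., Frazier, D. T., Loaiza-Maya, R. and Drovandi, C. (2025). Robustifying approximate Bayesian computation. arXiv:2504.04733.

Wilkinson, R. D. (2013). Approximate Bayesian computation (ABC) gives exact results under the assumption of model error. *Statistical Applications in Genetics and Molecular Biology*, 12.

Zaykin, D. V., Zhivotovsky, L. A., Westfall, P. H. and Weir, B. S. (2002). Truncated product method for combining $P$-values. *Genetic Epidemiology*, 22.

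## Appendix A. Proofs of the Results

Write $Y=\eta(\mathbf y)$. Positive constants $c,C$ may change from line to line, and inequalities are asserted for large $n$. A quantity is *negligible* if it is $O(v_n^{-\kappa})$ for every $\kappa$.

By [A2], $\sup_\theta P_\theta(\|Z\|>x)\le C_\kappa x^{-\kappa}$ for every $\kappa$. Hence the complement of $\mathcal E=\{\|Z\|\le v_n^{1/2}\}$ has negligible probability. We also use repeatedly that $x_j\ge c|u_j|$ when $u$ ranges over a bounded set.

### Three Lemmas

For $u\in\mathbb R^s$ with $s\ge1$, let $H(u)=|u|_{(1)}^{1/2}|u|_{(2)}\cdots|u|_{(s)}$. This function is continuous, nondecreasing in each $|u_j|$, and homogeneous of degree $s-1/2$. We have $D(u)=H(x)$. Put $q_s=2s/(2s-1)$, which exceeds one and decreases in $s$.

**Lemma 1.** *(a) $\operatorname{vol}\{u\in\mathbb R^s:H(u)\le t\}=K_st^{q_s}$, where $K_s=2^s(2s-1)^{s-1}$.*

*(b) For nonempty $S$, $\ H(x_S)\prod_{j\notin S}x_j\le D(u)\le H(x_S)$. The first inequality is an equality if $\min_jx_j$ is attained in $S$.*

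*Proof.* (a) By homogeneity take $t=1$. At the cost of a factor $2^ss$, restrict to positive $u$ whose first coordinate $m$ is the smallest. Write $u_j=me^{t_j}$ with $t_j\ge0$ for $j\ge2$, and let $T=\sum t_j$. The Jacobian is $m^{s-1}e^T$, and the constraint is $m^{s-1/2}e^T\le1$. Integrating over $m$ leaves $s^{-1}e^{-(q_s-1)T}$, whose integral over the $t_j$ is $s^{-1}(2s-1)^{s-1}$.

(b) For positive $x$ we have $H(x)=\prod_jx_j/\min_jx_j^{1/2}$. This gives the first inequality and the case of equality, and both are immediate if some $x_j=0$. For the second inequality, raise each $x_j$ with $j\notin S$ to one. $\square$

**Lemma 2.** *Assume [A1] and [A2]. Let $\theta_1\in\Theta$, let $S$ be nonempty, and let $d=\operatorname{rank}\nabla b_S(\theta_1)$. There is a neighbourhood $O$ of $\theta_1$ such that, for all Borel sets $A$,*

$$
\mathbb P[\theta\in O,\ \eta_S(\mathbf z)\in A]\le Cv_n^{|S|-d}\operatorname{vol}(A).
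$$

*If $d=|S|$, the image under $b_S$ of Lebesgue measure on $O$ also has a bounded density.*

*Proof.* Choose $S'\subset S$ indexing $d$ independent gradients, and complete $b_{S'}$ to a local diffeomorphism by adding $p-d$ linear coordinates. For small $O$, the image under $b_{S'}$ of Lebesgue measure on $O$ then has a bounded density.

By [A2], $f_{n,\theta}(x)\le C\prod_j(1+|x_j|)^{-2}$. On $\{\theta\in O\}$, the density of $\eta_S(\mathbf z)$ at $y$ is therefore at most

$$
C\int_O\prod_{j\in S}\frac{v_n}{(1+v_n|y_j-b_j(\theta)|)^2}\,d\theta .
$$

Bound each factor outside $S'$ by $v_n$. The product of the other factors has a bounded integral. $\square$

**Lemma 3.** *Assume [A1] and [A2]. Let $Y\to b_0$ and $\epsilon_n\to0$ be deterministic. Suppose $|S(\theta)|\le s$ and $\nu(\theta)\le\bar\nu$ on a compact set $F\subset\Theta$. Up to a negligible term,*

$$
\mathbb P[\theta\in F,\ D(U)\le\epsilon_n]\le Cv_n^{\bar\nu}\epsilon_n^{q_s}.
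$$

*If $s=0$, the probability is negligible.*

*Proof.* On $\mathcal E$ the vector $U$ is bounded. Each $\theta_1\in F$ has a neighbourhood on which, within $\mathcal E$, $|U_j|\ge c$ for all $j\notin S(\theta_1)$. If $S(\theta_1)$ is empty, then $D(U)\ge c$ there. Otherwise Lemma 1(b) gives $D(U)\ge cH(U_{S(\theta_1)})$. Apply Lemmas 2 and 1(a) with $S=S(\theta_1)$, and take a finite subcover of $F$. $\square$

### Proof of Proposition 1

We use Sard's theorem: almost every point of $\mathbb R^m$ is a regular value of a given $C^\infty$ map from a manifold into $\mathbb R^m$.

For $A\subset G$, let $\mathcal M_A$ be the set of $\theta\ne\theta_0$, in an open neighbourhood of $\Theta$, at which $b_A(\theta)=b_A(\theta_0)$ and $\nabla b_A(\theta)$ has rank $|A|$. This set is empty or a smooth manifold. For almost every $b_{0,G^c}$, the vector $b_{0,A'}$ is a regular value of $b_{A'}|_{\mathcal M_A}$ for all $A\subset G$ and all nonempty $A'\subset G^c$. After removing a further null set, $S(\theta_0)=G$.

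Given $\theta\ne\theta_0$, take $A=S(\theta)\cap G$ and $A'=S(\theta)\setminus G$. By [G], $\theta\in\mathcal M_A$. If $A'$ is nonempty, regularity means that $\nabla b_{A'}(\theta)$ maps the kernel of $\nabla b_A(\theta)$ onto $\mathbb R^{|A'|}$. In either case the gradients indexed by $S(\theta)$ are independent. Hence $\nu(\theta)=0$ and $|S(\theta)|\le p<r$. Finally, $J$ has rank $p$ by [G]. $\square$

### Proof of Theorem 1 and Corollary 2

By [A4] and a subsequence argument, it suffices to treat deterministic sequences with $Y\to b_0$ and $W_n\to w$. Define

$$
\lambda=(\alpha v_n^p)^{1/r},\qquad h=\lambda/v_n,\qquad \Gamma=\prod_{j\notin G}\min\{1,k|b_j(\theta_0)-b_{0,j}|\}>0 .
$$

Then $\alpha=v_n^{r-p}h^r$ and $h\le\lambda=o(v_n^{-2r\Delta})$. Negligible terms are $o(\alpha)$. For $a>0$, let

$$
\mathcal A(a)=\{D(U)\le\Gamma(kah)^{r-1/2}\}.
$$

By [A3] and compactness,

$$
\|b_G(\theta)-b_G(\theta_0)\|\ge c\|\theta-\theta_0\|\qquad(\theta\in\Theta). \tag{3}
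$$

Choose an open ball $O\subset\Theta$ around $\theta_0$ on which Lemma 2 holds for $S=G$, and on which $|b_j(\theta)-b_{0,j}|\ge c$ for $j\notin G$.

*Step 1: values outside $O$.* Apply Lemma 3 to $\Theta\setminus O$, with $s=r-1$ and $\bar\nu=r-p+\Delta$. If $r=1$, the probability is negligible. If $r\ge2$, then $(r-1/2)q_{r-1}=r+1/(2r-3)$, so

$$
\mathbb P[\mathcal A(a),\ \theta\notin O]\le C\alpha\,v_n^\Delta h^{1/(2r-3)}+o(\alpha)=o(\alpha).
$$

*Step 2: the local density.* Put $t=v_n(\theta-\theta_0)$ and $\omega=U_G/h$. The joint density of $(t,\omega)$ under $\mathbb P$ is $\alpha\psi_n$, where

$$
\psi_n(t,\omega)=\pi(\theta)\,g_{n,\theta}\big(\lambda\omega+W_n-v_n\{b_G(\theta)-b_G(\theta_0)\}\big),\qquad\theta=\theta_0+t/v_n .
$$

By [A5], $\psi_n(t,\omega)\to\psi(t)=\pi(\theta_0)\phi_V(w-Jt)$ pointwise. By [A2] and (3),

$$
\psi_n(t,\omega)\le C_M(1+\|t\|)^{-p-1}\qquad(\|\omega\|\le M). \tag{4}
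$$

Lemma 2 gives $\int\psi_n(t,\omega)1\{\theta\in O\}\,dt\le C$ for almost every $\omega$. Let $\mathcal K\subset\mathbb R^r$ have finite volume. Use (4) on $\mathcal K\cap\{\|\omega\|\le M\}$ and the last bound on the rest of $\mathcal K$, and then let $M\to\infty$. This gives

$$
\psi_n1\{\theta\in O\}\to\psi\quad\text{in }L^1(\mathbb R^p\times\mathcal K). \tag{5}
$$

By Lemma 1(a), (5) applies to $\mathcal K_a=\{H\le a^{r-1/2}\}$, which has volume $K_ra^r$.

*Step 3: the acceptance event.* Let $\mathcal B(a)=\{\theta\in O,\ \omega\in\mathcal K_a\}$. On $\mathcal E\cap\{\theta\in O\}$ we have $D(U)\ge cH(U_G)$. Within that event, therefore, $\mathcal A(a)\subset\mathcal B(a')$ for some fixed $a'\ge a$.

By (5), the part of $\mathcal B(a')$ where $\|t\|>M$ or $\|\omega\|>M$ has probability at most $\alpha\{\delta_M+o(1)\}$, where $\delta_M\to0$ as $M\to\infty$. On the remaining part, within $\mathcal E$, we have $x_j=kh|\omega_j|\to0$ for $j\in G$ and $\prod_{j\notin G}x_j\to\Gamma$, uniformly. The case of equality in Lemma 1(b) gives

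$$
D(U)=\{1+o(1)\}\,\Gamma(kh)^{r-1/2}H(\omega)
$$

uniformly there. Since $\operatorname{vol}(\mathcal K_a)$ is continuous in $a$, this and Step 1 show that the symmetric difference of $\mathcal A(a)$ and $\mathcal B(a)$ has probability $o(\alpha)$. Consequently

$$
\alpha^{-1}\mathbb P[t\in\cdot\,,\ \mathcal A(a)]\to K_ra^r\psi(t)\,dt\quad\text{in total variation}. \tag{6}
$$

*Step 4: conclusion.* Define $a_0$ by $K_ra_0^r\int\psi=1$. If $a_1<a_0<a_2$, then (6) implies that eventually

$$
\mathcal A(a_1)\subset\{D(U)\le\epsilon_\alpha\}\subset\mathcal A(a_2).
$$

Letting $a_1,a_2\to a_0$, we find that the law of $t$ under $\Pi_\alpha$ converges in total variation to the law with density $\psi/\int\psi$. This law is $\mathcal N(\mathcal I^{-1}J^\intercal V^{-1}w,\mathcal I^{-1})$.

The oracle posterior density of $t$ is proportional to $\psi_n(t,0)$. It has the same limit, by (4) and dominated convergence. If $W_n\Rightarrow\mathcal N(0,V)$, then $v_n(\hat\theta_n-\theta_0)\Rightarrow\mathcal N(0,\mathcal I^{-1})$. The marginal posterior quantiles are within $o_{P_0}(v_n^{-1})$ of the Gaussian ones, which gives the coverage statement.

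For Corollary 2, Steps 3 and 4 show that $(t,\omega)$ is tight under $\Pi_\alpha$, and $\mathcal E$ has posterior probability tending to one. Under the posterior, then, $U_G=O_P(h)$, while $|U_j|\ge c$ for all $j\notin G$ with probability tending to one. Since $h\log(1/\alpha)\to0$ and $\log(1/\alpha)\to\infty$, eventually $\hat G=G$. $\square$

### Proof of Theorem 2

It suffices to show that every subsequence has a further subsequence along which the conclusions hold. We may therefore suppose, after relabelling and dropping the index $n$, that $\sigma_1\le\dots\le\sigma_k$ and $\sigma_j\to\bar\sigma_j$. Put

$$
h=\alpha^{1/p},\quad R=\|\theta-\theta_{0,n}\|,\quad e_j(\theta)=b_j(\theta)-b_j(\theta_{0,n})-\sigma_j\xi_j,\quad Q=\prod_{s>p}(\rho+\sigma_s).
$$

Then $v_n^{-1}\le h\le\rho$ and $Q\le C\rho$. Also $U=e(\theta)+(Z-W)/v_n$, with $W=O_{P_0}(1)$. We work on the event $\|\xi\|,\|W\|\le B$, whose probability is arbitrarily close to one for large $B$. Constants may depend on $B$.

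By [G], there is an open ball $O\subset\Theta$ around $\theta_0$ on which, for every $S$ of size $p$, Lemma 2 holds and

$$
\|b_S(\theta)-b_S(\theta')\|\ge c_1\|\theta-\theta'\|. \tag{7}
$$

*Step 1: chance agreements are rare.* We claim that, for small $\gamma>0$, the following holds with probability arbitrarily close to one, uniformly in $n$:

$$
\|e_T(\theta)\|\ge\gamma\max_{j\in T}\sigma_j\qquad\text{for all }\theta\in O\text{ and all }T\text{ with }|T|=p+1. \tag{8}
$$

Fix $T$, and let $m=\max T$ and $S=T\setminus\{m\}$. There is nothing to prove if $\sigma_m=0$. Otherwise, fix all coordinates of $\xi$ except $\xi_m$. The set $\{\theta\in O:\|e_S(\theta)\|<\gamma\sigma_m\}$ does not depend on $\xi_m$, and by (7) its diameter is at most $2\gamma\sigma_m/c_1$. For $|e_m(\theta)|<\gamma\sigma_m$ to hold somewhere in this set, $\xi_m$ must lie in an interval of length $C\gamma$. The set of $\xi\in[-B,B]^k$ violating (8) thus has volume at most $C\gamma$. Absolute continuity of the law of $\xi$ proves the claim.

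Fix such a $\gamma$ and assume (8). Let $s>p$ and $\theta\in O$. Among the indices of the $s$ smallest $|e_j(\theta)|$, let $m$ be the largest, so that $m\ge s$. Choose $p+1$ of these indices, including $m$. Then (8) gives $|e(\theta)|_{(s)}\ge\gamma\sigma_m$, and (7) gives $|e(\theta)|_{(s)}\ge c_1R-B\sigma_m$. Together these imply

$$
|e(\theta)|_{(s)}\ge c_2(R+\sigma_s)\qquad(s>p,\ \theta\in O). \tag{9}
$$

*Step 2: the tolerance.* By the inverse function theorem, some $\tilde\theta$ within $C\sigma_p$ of $\theta_{0,n}$ satisfies $e_j(\tilde\theta)=0$ for all $j\le p$. For a large constant $C'$, the event $\{\|\theta-\tilde\theta\|\le C'h,\ \|Z\|\le C'\}$ has $\mathbb P$-probability at least $h^p=\alpha$. On it, $|U_j|\le Ch$ for $j\le p$ and $|U_j|\le C(\rho+\sigma_j)$ for $j>p$. By monotonicity of $H$,

$$
\epsilon_\alpha\le\bar\epsilon:=Ch^{p-1/2}Q .
$$

*Step 3: values in $O$.* Let $M\ge\max(1,4B/c_2)$. The tail bound for $Z$ gives

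$$
\mathbb P[R>M\rho,\ \|Z\|>c_2v_nR/4]\le C\int_{R>M\rho}(v_nR)^{-p-1}d\theta\le\frac{Cv_n^{-p}}{Mv_n\rho}\le\frac{C\alpha}M .
$$

Suppose instead that $\theta\in O$, $R>M\rho$ and $\|Z\|\le c_2v_nR/4$. Then $U$ is bounded and $\|U-e(\theta)\|\le c_2R/2$. By (9), $|U|_{(s)}\ge c_2(M\rho+\sigma_s)/2$ for $s>p$. Let $S$ index the $p$ smallest $|U_j|$. Since $\sigma_{p+1}\le\rho$, Lemma 1(b) yields

$$
D(U)\ge cMQ\,H(U_S).
$$

Acceptance therefore requires $H(U_S)\le Ch^{p-1/2}/M$ for some $S$ of size $p$. By Lemmas 1(a) and 2, this has probability at most $Ch^pM^{-q_p}\le C\alpha/M$.

*Step 4: values outside $O$.* For fixed $\xi$, we have $Y\to b_0=b(\theta_0)+(\bar\sigma_j\xi_j)_j$ uniformly in $\|W\|\le B$. At least $p+1$ of the $\bar\sigma_j$ vanish, so Proposition 1 applies for almost every $\xi$. Lemma 3, with $s=p$ and $\bar\nu=0$, bounds $\mathbb P[\theta\notin O,\ D(U)\le\bar\epsilon]$ by $C(\xi)\alpha Q^{q_p}$ plus a negligible term. As $q_p>1$, this is $o(\alpha\rho)$ for almost every $\xi$, uniformly in $\|W\|\le B$. It is therefore at most $\alpha\rho$ outside an event of $P_0$-probability tending to zero.

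The event $R>M\rho$ is empty unless $M\le\operatorname{diam}(\Theta)/\rho$, and in that range $\alpha\rho\le C\alpha/M$. Adding the bounds of Steps 3 and 4, and dividing by the acceptance probability, which is at least $\alpha$, proves (i). For $M<\max(1,4B/c_2)$ the bound is trivial.

*Step 5: part (ii).* On the events above, fix $M$ such that $\Pi_\alpha[R>M\rho\mid Y]\le1/8$. For $\zeta>0$,

$$
\Pi_\alpha[R\le M\rho,\ \|Z\|>\zeta v_n\rho\mid Y]\le\frac{C(M\rho)^p}{\alpha(\zeta v_n\rho)^{p+1}}\le\frac{CM^p}{\zeta^{p+1}v_n\rho}. \tag{10}
$$

For large $\zeta$ this is at most $1/8$. With posterior probability at least $3/4$, we then have $|U_j|\le C\rho$ for all $j\le p+1$. Hence $\hat\rho\le C\rho$.

For the reverse bound, pass to a subsequence on which $\sigma_{p+1}/h$ is bounded or diverges. In the first case, $\hat\rho\ge h\ge c\rho$. In the second, $\sigma_{p+1}/\rho\to1$ and $v_n\rho\to\infty$, so (10) tends to zero for $\zeta=c_2/4$. By (9), with posterior probability at least $3/4$,

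$$
|U|_{(p+1)}\ge c_2\sigma_{p+1}-c_2\rho/4-B/v_n\ge c_2\rho/2 .
$$

Thus $\hat\rho\ge c\rho$ in both cases. $\square$

### Proof of Proposition 2

Sort the scales and write $\sigma=\sigma_{p+1}$. Pass to a subsequence on which $\sigma_p/\sigma$ and all $\sigma/\sigma_j$, $j>p+1$, converge. Let $\theta=\theta_0+\sigma t$, with $t$ uniform on $[-1,1]^p$ and independent of $\xi$. The map

$$
\beta(t)=\{b(\theta_0+\sigma t)-b(\theta_0)\}/\sigma
$$

converges to $\nabla b(\theta_0)t$ in $C^1$ on compact sets.

We compare the sorted assignment of scales with the one that exchanges positions $p$ and $p+1$. Given $(t,\xi)$ in the unit cube, use [G] and the inverse function theorem to define $t'$ by

$$
\beta_j(t')=\beta_j(t)\quad(j<p),\qquad \beta_{p+1}(t')=\beta_{p+1}(t)+\xi_{p+1}-\frac{\sigma_p}\sigma\xi_p .
$$

Set $\xi'_j=\xi_j$ for $j<p$, $\ \xi'_{p+1}=\xi_p$, and

$$
\xi'_p=\beta_p(t)-\beta_p(t')+\frac{\sigma_p}\sigma\xi_p,\qquad 
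\xi'_j=\xi_j+\frac\sigma{\sigma_j}\{\beta_j(t)-\beta_j(t')\}\quad(j>p+1).
$$

By substitution, $(t,\xi)$ under the first assignment and $(t',\xi')$ under the second produce the same $Y$.

The maps $\Phi_n:(t,\xi)\mapsto(t',\xi')$ converge in $C^1$ to a linear map $\Phi$. If $\Phi(t,\xi)=0$, the equations give successively $\xi_1=\dots=\xi_p=0$, then $\nabla b_j(\theta_0)t=0$ for $j\le p$, then $t=0$ and $\xi=0$. So $\Phi$ is invertible. The equation for $\beta_{p+1}$ shows that $t'-t$ is not identically zero under $\Phi$.

We can therefore choose $c>0$ and a small closed cube $E$ such that $E$ and $\Phi(E)$ lie inside the open unit cube, and $\|t'-t\|>3c$ on $E$ under $\Phi$. For large $n$, $\Phi_n$ is injective on $E$, has Jacobian bounded away from zero, maps $E$ into the unit cube, and satisfies $\|t'-t\|>2c$.

At each point of $E$, an estimator errs by at least $c\sigma$ under one of the two assignments. The density of $(t,\xi)$ is bounded below on the unit cube. By a change of variables, the sum of the two error probabilities, averaged over $t$, is bounded away from zero. $\square$

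### Proof of Theorem 3

Write $h=h_n$, $\ell=\log(1/\alpha)$, $\varrho=1/(k\ell^2)$ and $R=\|\theta-\theta_0\|$. The hypotheses give $(kh)^r\le h^{p+\delta}$, so $h=o(\varrho)$ and $k\le1/h\le v_n$.

We work on the event $\|Y_G-b_G(\theta_0)\|\le h$, whose probability tends to one. Let $\mathcal E'=\{\|\eta(\mathbf z)-b(\theta)\|\le h\}$. By [B2], its complement has $P_\theta$-probability at most $C_\kappa kv_n^{-\delta\kappa}$ for every $\kappa$. This is $o(\alpha)$, uniformly in $\theta$.

For large $C'$, the event $\mathcal E'\cap\{R\le C'h\}$ has probability at least $\alpha$, and on it $\|U_G\|\le Ch$. Lemma 1(b) gives $\epsilon_\alpha\le C(kh)^{r-1/2}$. With $m=\min_j|U_j|$, every accepted pair therefore satisfies

$$
\prod_jx_j\le\epsilon_\alpha(km)^{1/2}\le Ch^{p+\delta}(m/h)^{1/2}. \tag{11}
$$

*Step 1: a negative moment bound.* Fix $a$ with $p/(p+\delta)<a<1$. Let

$$
\Psi(u)=\prod_{j=1}^k\min\{1,k|u_j|/3\}^{-a},\qquad F=\{\theta\in\Theta:R\ge\varrho/2\}.
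$$

With $\mathbb E$ denoting expectation under $\mathbb P$, we claim that

$$
I_1=\mathbb E[\Psi(U);\ \theta\in F,\ \mathcal E']\quad\text{and}\quad I_0=\int_F\Psi\{b(\theta)-Y\}\,d\theta\quad\text{are }O_{P_0}(\ell^{2r}). \tag{12}
$$

Write each factor of $\Psi$ as $1+\chi(u_j)$, where $\chi\ge0$ and $\int\chi=6a/\{(1-a)k\}$. For any fixed $s\in\mathbb R^k$, expanding the product and using [B3] gives

$$
E_0\Big[\prod_{j\notin G}\{1+\chi(s_j-Y_j)\}\ \Big|\ Y_G\Big]\le\Big(1+B\int\chi\Big)^k\le C .
$$

By Fubini's theorem and Markov's inequality, it remains to bound the two integrals by $C\ell^{2r}$ when only the factors in $G$ are retained.

Cover $\Theta$ by finitely many small neighbourhoods, one of them centred at $\theta_0$. On that one, (7) holds for all $S\subset G$ of size $p$. As $h=o(\varrho)$, on $\mathcal E'\cap\{\theta\in F\}$ we have $|U_j|\ge c\varrho$ for all $j\in G$ outside some set $S$ of size $p$. On a neighbourhood of $\theta_1\ne\theta_0$, we have $|U_j|\ge c$ for all $j\in G$ outside $S=\{j\in G:b_j(\theta_1)=b_j(\theta_0)\}$.

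In both cases the factors outside $S$ contribute at most $C\ell^{2r}$. By [G] and Lemma 2, $U_S$ has a bounded density on the neighbourhood, and it is bounded on $\mathcal E'$. Each factor in $S$ is at most $\min\{1,|U_j|/3\}^{-a}$, which is locally integrable. Summing over neighbourhoods and sets $S$ proves (12) for $I_1$. The same argument, with the last assertion of Lemma 2, proves it for $I_0$.

*Step 2: concentration.* Consider accepted pairs in $\mathcal E'$ with $R\ge\varrho$. If $m\le h$, then (11) gives $\Psi(U)\ge ch^{-a(p+\delta)}$. Such pairs have $\mathbb P$-probability at most

$$
Ch^{a(p+\delta)}I_1=o_{P_0}(h^p)=o_{P_0}(\alpha).
$$

Now suppose that one such pair has $m>h$. Considering any $j\in G$ shows that $m\le LR+2h\le(L+2)R$. Every $\theta'\in\Theta$ within $m/\{2(L+2)\}$ of $\theta$ therefore lies in $F$. For all $j$ it satisfies

$$
|b_j(\theta')-Y_j|\le|U_j|+h+m/2\le3|U_j|,
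$$

so $\Psi\{b(\theta')-Y\}\ge(\prod_jx_j)^{-a}$. Since $\Theta$ is a convex body, these points $\theta'$ fill a volume of at least $cm^p$. By (11), and because $m>h$ and $p>a/2$,

$$
I_0\ge cm^ph^{-a(p+\delta)}(m/h)^{-a/2}\ge ch^{p-a(p+\delta)}.
$$

The right side is a positive power of $1/h$. By (12), with probability tending to one, no such pair exists. Dividing by the acceptance probability gives $\Pi_\alpha[R<\varrho,\ \mathcal E'\mid Y]\to1$ in probability.

*Step 3: selection.* On $\mathcal E'\cap\{R<\varrho\}$, simultaneously for all $j$,

$$
|U_j-\{b_j(\theta_0)-Y_j\}|\le L\varrho+h=o\{1/(k\ell)\}.
$$

For $j\in G$ we have $|b_j(\theta_0)-Y_j|\le h$. By [B3], the probability that $|b_j(\theta_0)-Y_j|\le2/(k\ell)$ for some $j\notin G$ is at most $4B/\ell\to0$. Hence $P_0(\hat G=G)\to1$.

For the last assertion of the theorem, choose $\delta$ so small that $\beta r<(1-\delta)(r-p-\delta)$. $\square$

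### Proof of Proposition 3

Let $m=k/r$ be the block size, and note that $m\to\infty$. Let $\mathbb Q$ be the law under which all $k$ summaries are independent with the standard normal density $\phi$. Let $\phi_n$ be the $\mathcal N(0,v_n^{-2})$ density. Relative to $\mathbb Q$, the likelihood of the data at $\theta$ is

$$
\Lambda_\theta=\prod_{i=1}^r\frac1m\sum_{j\in\text{block }i}\frac{\phi_n(Y_j-a_i^\intercal\theta)}{\phi(Y_j)} .
$$

By independence, $E_{\mathbb Q}\Lambda_\theta\Lambda_{\theta'}=\prod_i(1-1/m+\Xi_i/m)$, where

$$
\Xi_i=\int\frac{\phi_n(y-a_i^\intercal\theta)\,\phi_n(y-a_i^\intercal\theta')}{\phi(y)}\,dy\le Cv_n\exp\left[-\frac{v_n^2}4\{a_i^\intercal(\theta-\theta')\}^2\right].
$$

The inequality follows by completing the square, since $\Theta$ is bounded.

Let $\mu$ be uniform on a fixed ball in $\Theta$, and put $\Lambda=\int\Lambda_\theta\,d\mu(\theta)$. Any $s$ of the vectors $a_i$ have rank $\min(s,p)$. Expanding $\prod_i(1+\Xi_i/m)$ and integrating against $\mu\otimes\mu$ therefore gives

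$$
E_{\mathbb Q}\Lambda^2-1\le C\sum_{s=1}^rm^{-s}v_n^{s-\min(s,p)} .
$$

The terms with $s\le p$ tend to zero. The terms with $p\le s\le r$ form a geometric progression from $m^{-p}$ to $m^{-r}v_n^{r-p}$, and both ends tend to zero. The law of $Y$ under $\theta_0\sim\mu$ thus merges with $\mathbb Q$ in total variation.

Apply this to two disjoint closed balls. The two resulting laws of $Y$ merge with each other. An estimator that is consistent at almost every $\theta_0$ would distinguish them, by dominated convergence, which is a contradiction. Finally, a rule that selects $G$ consistently would yield such an estimator by least squares on the selected summaries. $\square$
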